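# Optimal Topological Generalization Bounds for Discrete Training Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Andreeva, Dupuis, Sarkar, Birdal and Şimşekli bounded the worst generalization error along a training trajectory by its $\alpha$-weighted lifetime sum or its positive magnitude, plus a total mutual information term. We obtain the optimal form of their lifetime-sum bound under the same assumptions. The factor $\sqrt{\log n}$ disappears, the rate improves to $(\log n)/n$ at interpolating iterates, and the information term is replaced by a smaller one that is always finite. A lower bound matches the result up to an absolute constant, and up to a factor $1+o(1)$ in the moderate deviation regime. We also prove that ordinary magnitude controls generalization at every scale, which had been left open, and that the leading constants of this bound cannot be lowered. Both upper bounds follow from one exponential inequality, in which the complexity is measured on the training sample alone.

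## 1 Introduction

A trained model is useful only if its performance carries over to new data. Given a loss $\ell$, a data distribution $\mu_z$ and a sample $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$, the risk, the empirical risk and the generalization error of $w\in\mathbb R^d$ are

$$\mathcal R(w):=\mathbb E_{z\sim\mu_z}\ell(w,z),\qquad \widehat{\mathcal R}_S(w):=\frac1n\sum_{i=1}^n\ell(w,z_i),\qquad G_S(w):=\mathcal R(w)-\widehat{\mathcal R}_S(w).$$

Several works relate $G_S$ to the shape of the set $\mathcal W$ of iterates visited by the optimizer. The first results used fractal dimensions [2, 3, 4], which vanish on finite sets. Building on a PAC-Bayesian theory of random sets [5], Andreeva et al. [1] treated finite trajectories through their lifetime sums $\boldsymbol E_\alpha$ and positive magnitude $\mathbf{PMag}$. For an $L$-Lipschitz loss in $[0,B]$, $\alpha\in[0,1]$ and $s>0$, they showed that each of the following holds with probability at least $1-\zeta$:

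$$\max_{\mathcal W}G_S\le 2B\sqrt{\frac{2\log\big(1+2(2L\sqrt n/B)^\alpha\boldsymbol E_\alpha\big)}{n}}+\frac{2B}{\sqrt n}+3B\sqrt{\frac{\mathrm I_\infty+\log(1/\zeta)}{2n}},\tag{1}$$

$$\max_{\mathcal W}G_S\le\frac2s\log\mathbf{PMag}(Ls\mathcal W)+\frac{sB^2}{n}+3B\sqrt{\frac{\mathrm I_\infty+\log(1/\zeta)}{2n}}.\tag{2}$$

Here $\mathrm I_\infty$ is the total mutual information between $S$ and $\mathcal W$. These are still the bounds reported for this setting in the recent survey [6]. Tuci et al. [7] obtain versions in expectation without $\mathrm I_\infty$, under an additional stability assumption.

The bounds (1) and (2) leave several gaps. The first contains a factor $\sqrt{\log n}$ even when $\boldsymbol E_\alpha$ is bounded. Neither can go below $n^{-1/2}$, although they are meant for iterates that nearly interpolate the data. The term $\mathrm I_\infty$ can be infinite for very simple algorithms. Finally, ordinary magnitude performs well in the experiments of [1], where its theoretical justification at moderate scales is left open.

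Classical tools address some of these points separately. Chaining and localization remove logarithms and give fast rates [8, 9, 10], with losses in the constants. Empirical Bernstein and refined Vapnik–Chervonenkis inequalities [11, 12] measure complexity on a sample larger than the training set. Supersample methods give finite information terms [13, 14], but do not involve the topology of the observed trajectory. The difficulty is to obtain all these benefits, with sharp constants, from a complexity that never sees the held-out data.

**Contributions.**

- We prove a lifetime-sum bound (Theorem 3.3) that reads as follows, for $B=L=1$ and up to lower-order terms. Every iterate whose training losses have variance at most $v$ satisfies
$$G_S(w)\lesssim\sqrt{\frac{2vh}{n}}+\frac{7h}{2n},\qquad h=\log\Big(1+\frac{\boldsymbol E_\alpha}{v^\alpha}\Big)+\mathrm J+\log\frac1\zeta,$$
where $\mathrm J\le\min\{\mathrm I_\infty,\,n\log2\}$. The value $v=1/4$ covers the whole trajectory. Theorem 3.5 gives a version for $\alpha>1$.
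- We replace positive magnitude by maximum diversity, and hence by ordinary magnitude, at every scale (Theorem 3.6).
- We prove matching lower bounds (Section 5).

Complete proofs are in the appendix.

## 2 Technical Background

Throughout this section, $(X,\rho)$ is a nonempty finite pseudometric space.

**Lifetime sums.** The lifetimes in the degree-zero persistent homology of $X$ are the edge lengths $|e|$ of a minimum spanning tree $\mathcal T$. For $\alpha\ge0$ we set $\boldsymbol E^\rho_\alpha(X):=\sum_{e\in\mathcal T}|e|^\alpha$, with $0^0:=0$. By the greedy construction of $\mathcal T$, no spanning tree has a smaller such sum.

**Magnitude and maximum diversity.** Let $M_s(a,b):=e^{-s\rho(a,b)}$. Suppose that this matrix is positive definite once points at distance zero are identified, and let $\beta$ solve $M_s\beta=\mathbf 1$ on the quotient. The magnitude [15] is $\mathbf{Mag}^\rho(sX):=\sum_a\beta(a)$, and the positive magnitude [1] is $\mathbf{PMag}^\rho(sX):=\sum_a\beta(a)_+$.

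The maximum diversity [16] needs no definiteness assumption. It is

$$\mathbf{Div}^\rho(sX):=\max_\nu\,(\nu^\top M_s\nu)^{-1},$$

where $\nu$ ranges over probability vectors. In the positive definite case, Cauchy–Schwarz gives $1=(\nu^\top M_s\beta)^2\le(\nu^\top M_s\nu)\,\mathbf{Mag}^\rho(sX)$. This yields the known comparison

$$\mathbf{Div}^\rho(sX)\le\mathbf{Mag}^\rho(sX)\le\mathbf{PMag}^\rho(sX).\tag{3}$$

**Total mutual information.** The term $\mathrm I_\infty$ is the least $I\in[0,\infty]$ such that $\mathbb P_{S,\mathcal W}\le e^I\,\mathbb P_S\otimes\mathbb P_{\mathcal W}$.

## 3 Main Theoretical Results

### 3.1 Mathematical setup

**Random trajectories.** The trajectory $\mathcal W=\{w_k:t_0\le k\le T\}$ is a nonempty finite subset of $\mathbb R^d$, computed from $S$ and an independent random seed. The times $t_0$ and $T$ may depend on both. All quantities below are assumed measurable. We fix $\zeta\in(0,1)$ and write

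$$\widehat V_S(w):=\frac1n\sum_{i=1}^n\big(\ell(w,z_i)-\widehat{\mathcal R}_S(w)\big)^2.$$

**Assumptions.** We keep the hypotheses of [1]. Let $\boldsymbol L_S(w):=(\ell(w,z_i))_{i\le n}$, and let $\rho$ be a pseudometric on $\mathbb R^d$, possibly depending on $S$.

**Assumption 1.** The loss takes values in $[0,B]$. For some $q\ge1$ and $L>0$, it satisfies $\|\boldsymbol L_S(w)-\boldsymbol L_S(w')\|_q\le Ln^{1/q}\rho(w,w')$ for all $w,w'$.

The second condition always holds, with $q=L=1$, for $\rho_S(w,w'):=\frac1n\|\boldsymbol L_S(w)-\boldsymbol L_S(w')\|_1$. In general, Hölder's inequality gives $\rho_S\le L\rho$. Boundedness gives $\widehat V_S\le\min\{B^2/4,\,B\widehat{\mathcal R}_S\}$.

**The information term.** We use the supersample of Steinke and Zakynthinou [13]. Draw $2n$ independent points $z_i^j\sim\mu_z$, for $i\le n$ and $j\in\{0,1\}$, and an independent uniform vector $U\in\{0,1\}^n$. The algorithm is trained on $S=(z_i^{U_i})_i$, and $S'=(z_i^{1-U_i})_i$ is held out. The set of loss tables along the trajectory is

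$$\Lambda:=\big\{(\ell(w,z_i^j))_{i,j}:w\in\mathcal W\big\}.$$

**Definition 3.1 (Loss leakage).** We set $\mathrm J:=\log\big(2^n\,\mathbb E\max_u\mathbb P(U=u\mid\Lambda)\big)$.

Thus $2^{-n}e^{\mathrm J}$ is the best probability of recovering the training half from the losses. This is the maximal leakage [17] from $U$ to $\Lambda$. For single hypotheses, maximal leakage and its conditional form appear in the bounds of [18, 14].

**Proposition 3.2.** *We have $0\le\mathrm J\le\min\{\mathrm I_\infty,\,n\log2\}$. If $\mathcal W$ can be reconstructed from the seed and an ordered list of at most $k$ training points, then $\mathrm J\le k\log(2n+1)$.*

For example, the second statement applies to a perceptron that makes at most $k$ updates. In contrast, $\mathrm I_\infty=\infty$ whenever $\mathcal W$ is a deterministic function of $S$ with an atomless law.

### 3.2 Generalization bounds from persistent homology

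**Theorem 3.3.** *Suppose that Assumption 1 holds and fix $v\in(0,1/4]$. With probability at least $1-\zeta$, for all $\alpha\in[0,1]$ and all $w\in\mathcal W$ with $\widehat V_S(w)\le vB^2$,*

$$G_S(w)\le B\sqrt{\frac{2vH}{n}}+\frac{7BH}{2n},$$

*where $H:=h+3\log(1+h)+9$ and*

$$h:=\log\Big(1+\Big(\frac{L}{Bv}\Big)^{\alpha}\boldsymbol E^\rho_\alpha(\mathcal W)\Big)+\mathrm J+\log\frac1\zeta.$$

For $v=1/4$ every iterate qualifies, and we obtain

$$\max_{\mathcal W}G_S\le B\sqrt{\frac{H}{2n}}+\frac{7BH}{2n},\qquad h=\log\big(1+(4L/B)^\alpha\boldsymbol E_\alpha^\rho\big)+\mathrm J+\log\frac1\zeta.\tag{4}$$

Compared with (1), the sample size has left the logarithm and $\mathrm J$ has replaced $\mathrm I_\infty$. The leading constants of the topological and information terms are divided by $4$ and $3$ respectively.

For $v=1/n$, the theorem covers the iterates with $\widehat{\mathcal R}_S(w)\le B/n$ and gives $G_S(w)\le4BH/n$. When $\boldsymbol E^\rho_\alpha$ and $\mathrm J$ are bounded, this is of order $(\log n)/n$, whereas (1) is of order $\sqrt{(\log n)/n}$.

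**Remark 3.4.** The level $v$ need not be chosen in advance. Let $n\ge4$ and $\varepsilon>0$, and apply the theorem to each $v_j=(1+\varepsilon)^{-j}/4$, $j\ge0$, with failure probability $\zeta/((j+1)(j+2))$. Every iterate is then covered by a level within a factor $1+\varepsilon$ of $\max\{\widehat V_S(w)/B^2,1/n\}$. The cost is an addition to $h$ of at most $2\log(2+\log_{1+\varepsilon}n)$.

For $\alpha>1$, no bound in terms of $\boldsymbol E_\alpha^\rho(\mathcal W)$ is possible (Proposition 5.2). We use instead $\overline{\boldsymbol E}{}^\rho_\alpha(\mathcal W):=\max_{Y\subseteq\mathcal W}\boldsymbol E^\rho_\alpha(Y)$. This is the quantity whose finiteness, on infinite sets, defines the persistent homology dimension used in [3, 4].

**Theorem 3.5.** *For each fixed $\alpha>1$, the conclusion of Theorem 3.3 holds with $\overline{\boldsymbol E}{}^\rho_\alpha$ in place of $\boldsymbol E^\rho_\alpha$ and with $H:=h+(\alpha+2)\log(1+h)+C_\alpha$, where $C_\alpha$ depends only on $\alpha$.*

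### 3.3 Generalization bounds from magnitude

**Theorem 3.6.** *Suppose that Assumption 1 holds and fix $s>0$. With probability at least $1-\zeta$, for all $w\in\mathcal W$,*

$$G_S(w)\le\Big(\frac2s+\frac{7B}{2n}\Big)\Big(\log\mathbf{Div}^\rho(Ls\mathcal W)+\mathrm J+\log\frac1\zeta\Big)+\frac{s\,\widehat V_S(w)}{4n}.$$

*In the positive definite case, the same bound holds with $\mathbf{Mag}^\rho$ in place of $\mathbf{Div}^\rho$.*

Positive definiteness is assumed in (2), and it holds for $\rho_S$ and for the Euclidean distance [1, 16]. The theorem therefore answers the question of [1] about ordinary magnitude. It also makes large scales useful. At $s=n/B$, where (2) is vacuous, it gives

$$\mathcal R(w)\le\frac54\widehat{\mathcal R}_S(w)+\frac{11B}{2n}\Big(\log\mathbf{Mag}^\rho\big(\tfrac{Ln}{B}\mathcal W\big)+\mathrm J+\log\frac1\zeta\Big).$$

Appendix B.6 shows that our bounds recover (1) and (2) up to a factor that tends to $1$ as those bounds tend to $0$.

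*Proof sketch.* Take $B=1$. We attach a product distribution on $\{-1,1\}^n$ to each vector $\boldsymbol L_S(w)$, and let $\mathrm{Sh}_c(\mathcal W)$ be the Shtarkov sum [19] of this family at a scale $c>0$. The main step is the inequality

$$\mathbb E\left[\frac{\max_{w\in\mathcal W}\prod_{i=1}^n\big(1+\lambda(\mathcal R(w)-\ell(w,z_i))\big)}{\mathrm{Sh}_c(\mathcal W)}\right]\le e^{\mathrm J},\qquad\lambda=\frac{c}{2+3c}.\tag{5}$$

The observed complexity sits inside the expectation, so it never has to be compared with its mean or with its value on held-out data. We then bound $\mathrm{Sh}_c$ by maximum diversity or by lifetime sums. ∎

The products in (5) come from the betting approach to mean estimation [20], and related inequalities are used on supersamples in [21]. Earlier links between Shtarkov sums and empirical processes appear in [22, 23].

## 4 Computational Considerations

The topological terms in Theorems 3.3 and 3.6 need no computation beyond that of [1]: one minimum spanning tree for $\boldsymbol E_\alpha$, and one linear system for $\mathbf{Mag}$. The variances $\widehat V_S(w)$ are read from the loss vectors that define $\rho_S$.

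The linear system need not be solved exactly. The proof of Lemma B.3 shows that $\mathbf{Div}^\rho(Ls\mathcal W)$ may be replaced in Theorem 3.6 by $\sum_a\gamma(a)$, for any $\gamma\ge0$ with $M_{Ls}\gamma\ge\mathbf 1$ entrywise. The positive part of an approximate solution, suitably rescaled, is such a vector.

## 5 Optimality Analysis

In this section $B=L=1$ and $\rho=\rho_S$.

**Theorem 5.1.** *Let $\alpha\in[0,1]$, $v\in[1/n,1/4]$, $E\ge0$, $I\ge0$ and $\zeta\in(0,1/8)$. Set*

$$h:=\log(1+E/v^\alpha)+I+\log(1/\zeta),\qquad y:=h-\tfrac32\log h-9,$$

*and suppose that $2\le y\le n$. There are a data distribution, a $\{0,1\}$-valued loss and an algorithm with $\mathrm J\le\mathrm I_\infty\le I$ for which the following event has probability greater than $\zeta$: we have $\boldsymbol E_\alpha^\rho(\mathcal W)\le E$, and some $w\in\mathcal W$ satisfies $\widehat V_S(w)\le v$ and*

$$G_S(w)\ge\max\Big\{\sqrt{\frac{2vy}{n}}-\frac yn,\ \frac{y}{4n}\Big\}.$$

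The maximum is at least $\frac19\big(\sqrt{2vy/n}+y/n\big)$, and $H/y$ is bounded when $y\ge2$. Hence Theorem 3.3 is optimal up to an absolute constant throughout this range, jointly in all its parameters. If $h\to\infty$ and $h/(nv)\to0$, the ratio of the upper and lower bounds tends to $1$.

Taking $E=0$ makes the trajectory in the construction a single point, of magnitude $1$. Optimizing over $s$ then shows that the coefficient $1/4$ in Theorem 3.6 cannot be lowered. The next result settles the coefficient $2/s$ and the range of $\alpha$.

**Proposition 5.2.** *For every $n$ there are a learning problem and a fixed finite set $\mathcal W$, so that $\mathrm J=0$, such that for every sample:*

1. *some $w\in\mathcal W$ has $\widehat V_S(w)=0$ and $G_S(w)\ge1-1/n$;*
2. *$\log\mathbf{Mag}^\rho(s\mathcal W)\le s/2$ for all $s>0$.*

*For any $\alpha>1$ and $\varepsilon>0$, there is also a fixed finite set that satisfies item 1 and $\boldsymbol E_\alpha^\rho\le\varepsilon$ for every sample.*

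With $s=\sqrt n$ and $n\to\infty$, this shows that $2/s$ cannot be replaced by $a/s$ for any $a<2$.

## 6 Conclusion

We determined what the lifetime sums of a training trajectory imply about its generalization error, including the dependence on the variance and the leading constant. We also showed that ordinary magnitude bounds this error at every scale.

**Limitations & future work.** Although $\mathrm J$ is finite, we do not know how to evaluate it for deep networks, and it can be of order $n$. Theorem 5.1 shows that some such term is unavoidable under Assumption 1 alone. Our bounds are therefore not comparable with those of [7], which assume stability. The terms of order $\log h$ and the coefficient $7/2$ are not claimed to be sharp. We report no experiments.

## References

[1] R. Andreeva, B. Dupuis, R. Sarkar, T. Birdal, U. Şimşekli. Topological generalization bounds for discrete-time stochastic optimization algorithms. NeurIPS, 2024.

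[2] U. Şimşekli, O. Sener, G. Deligiannidis, M. Erdogdu. Hausdorff dimension, heavy tails, and generalization in neural networks. NeurIPS, 2020.

[3] T. Birdal, A. Lou, L. Guibas, U. Şimşekli. Intrinsic dimension, persistent homology and generalization in neural networks. NeurIPS, 2021.

[4] B. Dupuis, G. Deligiannidis, U. Şimşekli. Generalization bounds using data-dependent fractal dimensions. ICML, 2023.

[5] B. Dupuis, P. Viallard, G. Deligiannidis, U. Şimşekli. Uniform generalization bounds on data-dependent hypothesis sets via PAC-Bayesian theory on random sets. JMLR, 2024.

[6] H. Leroux, J. Marcus, J. Roger. A survey on data-dependent worst-case generalization bounds. arXiv:2605.13913.

[7] M. Tuci, L. Bastian, B. Dupuis, N. Navab, T. Birdal, U. Şimşekli. Stability, complexity and data-dependent worst-case generalization bounds. arXiv:2507.06775.

[8] P. Bartlett, O. Bousquet, S. Mendelson. Local Rademacher complexities. Ann. Statist., 2005.

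[9] J.-Y. Audibert, O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. JMLR, 2007.

[10] S. Li, Y. Xu. Pointwise generalization in deep neural networks. arXiv:2605.18598.

[11] A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.

[12] O. Catoni. Improved Vapnik Cervonenkis bounds. arXiv:math/0410280.

[13] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.

[14] F. Hellström, G. Durisi. Generalization bounds via information density and conditional information density. arXiv:2005.08044.

[15] T. Leinster. The magnitude of metric spaces. Doc. Math., 2013.

[16] M. Meckes. Positive definite metric spaces. Positivity, 2013.

[17] I. Issa, A. Wagner, S. Kamath. An operational approach to information leakage. IEEE Trans. Inf. Theory, 2020.

[18] A. Esposito, M. Gastpar, I. Issa. Generalization error bounds via Rényi-, $f$-divergences and maximal leakage. arXiv:1912.01439.

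[19] Y. Shtarkov. Universal sequential coding of single messages. Probl. Inf. Transm., 1987.

[20] I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. J. R. Stat. Soc. B, 2024.

[21] Z. Wang, Y. Mao. Generalization bounds via conditional $f$-information. arXiv:2410.22887.

[22] N. Cesa-Bianchi, G. Lugosi. Worst-case bounds for the logarithmic loss of predictors. Mach. Learn., 2001.

[23] P. Grünwald, N. Mehta. A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. arXiv:1710.07732.

[24] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[25] A. Zubkov, A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. Theory Probab. Appl., 2013.

# Appendix

## A Additional technical background

We use the following classical facts. The first four can be found in [24], and the last is from [25].

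- **Sudakov–Fernique inequality.** If two finite centered Gaussian families satisfy $\mathbb E(X_a-X_b)^2\le\mathbb E(Y_a-Y_b)^2$ for all $a,b$, then $\mathbb E\max_aX_a\le\mathbb E\max_aY_a$.
- **Gaussian concentration.** If $Y$ is a $1$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{\theta Y}\le e^{\theta\mathbb EY+\theta^2/2}$.
- **Hoeffding's lemma.** If $\xi$ is centered and $|\xi|\le c$, then $\mathbb Ee^{\theta\xi}\le e^{\theta^2c^2/2}$.
- **Harris's inequality.** Two decreasing events of independent bits are nonnegatively correlated.
- **Zubkov–Serov inequality.** Let $\mathrm{kl}(r,p):=r\log\frac rp+(1-r)\log\frac{1-r}{1-p}$. If $0<r<p<1$ and $nr$ is an integer, then
$$\mathbb P\big(\mathrm{Bin}(n,p)\le nr\big)\ge\mathbb P\Big(\mathcal N(0,1)\ge\sqrt{2n\,\mathrm{kl}(r,p)}\Big).$$

## B Proofs of the theoretical results

Replacing $(\ell,L,s)$ by $(\ell/B,L/B,sB)$, we assume that $B=1$. We write $t:=\mathrm J+\log(1/\zeta)$.

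### B.1 Proof of Proposition 3.2

The maximum in Definition 3.1 lies in $[2^{-n},1]$, so $0\le\mathrm J\le n\log2$. Let $\hat u(\Lambda)$ attain it. Then $e^{\mathrm J}=2^n\,\mathbb P(\hat u(\Lambda)=U)$.

The variables $U$, $S'$ and $(S,\mathcal W)$ are mutually independent. Their joint law is therefore at most $e^{\mathrm I_\infty}$ times the product of the laws of $U$, $S'$, $S$ and $\mathcal W$. Under this product law, $U$ is independent of the pair formed by the supersample and $\mathcal W$, hence of $\Lambda$. The guess $\hat u(\Lambda)$ is then correct with probability $2^{-n}$. This proves $\mathrm J\le\mathrm I_\infty$.

For the last claim, fix the supersample and the seed. As $U$ varies, $\Lambda$ takes at most $(2n+1)^k$ values. The guess is therefore correct for at most $(2n+1)^k$ values of $U$. ∎

### B.2 An exponential inequality with an observed normalizer

Given $c>0$, set

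$$\kappa:=\frac{c}{2+c},\qquad\lambda:=\frac{\kappa}{1+2\kappa}=\frac{c}{2+3c},\qquad\eta:=\frac{1}{1+2\kappa}.$$

These numbers lie in $(0,1)$ and satisfy

$$c=\frac{2\kappa}{1-\kappa},\qquad\eta=\frac\lambda\kappa=\frac{1-\lambda}{1+\kappa}.\tag{6}$$

For $x\in[0,1]^n$, define a probability distribution $p_x$ on $\{-1,1\}^n$. For a finite set $A\subset[0,1]^n$, define its Shtarkov sum $\mathrm{Sh}_c(A)$:

$$p_x(\sigma):=\prod_{i=1}^n\frac{1+\kappa\sigma_i(2x_i-1)}{2},\qquad\mathrm{Sh}_c(A):=\sum_\sigma\max_{x\in A}p_x(\sigma).$$

We have $1\le\mathrm{Sh}_c(A)\le|A|$, and $\mathrm{Sh}_c$ is subadditive under unions. For $w\in\mathcal W$ and $Y\subseteq\mathcal W$, we abbreviate $p_w:=p_{\boldsymbol L_S(w)}$ and $\mathrm{Sh}_c(Y):=\mathrm{Sh}_c(\boldsymbol L_S(Y))$.

**Lemma B.1.** *Let $X$ be a nonempty finite set of tables $x=(x_i^j)\in[0,1]^{n\times2}$. For $u\in\{0,1\}^n$, let $X^u:=\{(x_i^{u_i})_i:x\in X\}$. Then*

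$$2^{-n}\sum_u\frac{\max_{x\in X}\prod_i\big(1+\lambda(x_i^{1-u_i}-x_i^{u_i})\big)}{\mathrm{Sh}_c(X^u)}\le1.$$

*Proof.* For $j\in\{0,1\}$ and $\tau\in\{-1,1\}$, consider the positive functions on $X$

$$g_i^j(x):=1+\lambda(x_i^{1-j}-x_i^j),\qquad f_i^{j,\tau}(x):=1+\kappa\tau(2x_i^j-1).$$

Since $\lambda=\eta\kappa$, they satisfy

$$g_i^j=(1-\eta)+\frac\eta2\big(f_i^{1-j,+1}+f_i^{j,-1}\big).\tag{7}$$

Call $\Phi:(0,\infty)^X\to(0,\infty)$ a *gauge* if it is nondecreasing, positively homogeneous and subadditive. We prove by induction on $m\le n$ that every gauge satisfies

$$\mathbb E_u\left[\frac{\Phi\big(\prod_{i\le m}g_i^{u_i}\big)}{\mathbb E_\sigma\Phi\big(\prod_{i\le m}f_i^{u_i,\sigma_i}\big)}\right]\le1,\tag{8}$$

where $u$ and $\sigma$ are uniform. The lemma is the case $m=n$ and $\Phi=\max$. For $m=0$ the ratio equals $1$.

Let $m\ge1$ and let $\Phi$ be a gauge. Then $\Psi(\phi):=\frac12\sum_j\Phi(\phi g_m^j)$ is also a gauge. By (7),

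$$\Psi(\phi)\le(1-\eta)\Phi(\phi)+\frac\eta4\sum_{j,\tau}\Phi(\phi f_m^{j,\tau}).\tag{9}$$

Fix $u_1,\dots,u_{m-1}$, and put $P:=\prod_{i<m}g_i^{u_i}$ and $Q_\sigma:=\prod_{i<m}f_i^{u_i,\sigma_i}$. Define

$$a_j:=\Phi(Pg_m^j),\qquad D:=\mathbb E_\sigma\Phi(Q_\sigma),\qquad b_j:=\frac1{2D}\sum_\tau\mathbb E_\sigma\Phi(Q_\sigma f_m^{j,\tau}).$$

Let $\bar a$ and $\bar b$ denote the averages over $j$. The ratio in (8) equals $a_j/(Db_j)$ when $u_m=j$, and $\bar a=\Psi(P)$. We need three estimates.

- We have $1\le b_j\le1+\kappa$. The lower bound follows from $f_m^{j,+1}+f_m^{j,-1}=2$ and subadditivity. The upper bound follows from $f_m^{j,\tau}\le1+\kappa$.
- We have $a_j\ge(1-\lambda)\bar a$. Indeed, $a_0$ and $a_1$ both lie between $(1-\lambda)\Phi(P)$ and $(1+\lambda)\Phi(P)$, so $a_{1-j}\le\frac{1+\lambda}{1-\lambda}a_j$.
- By (9), $\mathbb E_\sigma\Psi(Q_\sigma)\le D\big(1+\eta(\bar b-1)\big)$.

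The first two estimates and (6) give

$$\frac12\sum_j\frac{a_j}{b_j}=\bar a-\frac12\sum_ja_j\frac{b_j-1}{b_j}\le\bar a\big(1-\eta(\bar b-1)\big)\le\frac{\bar a}{1+\eta(\bar b-1)}.$$

Dividing by $D$ and using the third estimate, we get

$$\frac12\sum_j\frac{a_j}{Db_j}\le\frac{\Psi(P)}{\mathbb E_\sigma\Psi(Q_\sigma)}.$$

Average over $u_1,\dots,u_{m-1}$ and apply the induction hypothesis to $\Psi$. ∎

**Proposition B.2.** *Fix $c>0$. With probability at least $1-\zeta$, for all $w\in\mathcal W$,*

$$G_S(w)\le\Big(\frac2c+\frac72\Big)\frac{\log\mathrm{Sh}_c(\mathcal W)+t}{n}+\frac c4\widehat V_S(w).$$

*Proof.* Let $F(X,u)$ be the ratio in Lemma B.1. That lemma gives

$$\mathbb EF(\Lambda,U)\le\mathbb E\Big[\max_u\mathbb P(U=u\mid\Lambda)\sum_uF(\Lambda,u)\Big]\le e^{\mathrm J}.$$

The denominator of $F(\Lambda,U)$ is $\mathrm{Sh}_c(\mathcal W)$, a function of $(S,\mathcal W)$. Its numerator is $\max_w\prod_i\big(1+\lambda(\ell(w,z_i')-\ell(w,z_i))\big)$, where $S'=(z_i')_i$ is i.i.d. and independent of $(S,\mathcal W)$. Moving the expectation over $S'$ inside the maximum proves (5).

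Put $\Gamma:=\log\mathrm{Sh}_c(\mathcal W)+t\ge0$. By Markov's inequality, with probability at least $1-\zeta$,

$$\sum_i\log\big(1+\lambda(\mathcal R(w)-\ell(w,z_i))\big)\le\Gamma\quad\text{for all }w\in\mathcal W.\tag{10}$$

Fix $w$. We may assume that $G:=G_S(w)\in(0,1]$. With $\lambda':=\lambda/(1+\lambda G)\le\lambda$, we have

$$1+\lambda(\mathcal R(w)-\ell(w,z_i))=(1+\lambda G)\big(1+\lambda'(\widehat{\mathcal R}_S(w)-\ell(w,z_i))\big).$$

To the first factor, apply $\log(1+x)\ge x/(1+x/2)$, valid for $x\ge0$. To the second, apply $\log(1+x)\ge x-\frac{x^2}{2(1-\lambda)}$, valid for $x\ge-\lambda$ because $x-\log(1+x)=\int_0^x\frac{r}{1+r}\,dr$. The linear terms sum to zero over $i$, so (10) yields

$$\frac{\lambda G}{1+\lambda G/2}\le\frac\Gamma n+\frac{\lambda'^2\,\widehat V_S(w)}{2(1-\lambda)}.$$

Multiply by $(1+\lambda G/2)/\lambda$. Since $G\le1$ and $(1+\lambda G/2)\lambda'^2\le\lambda^2$, we obtain

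$$G\le\Big(\frac1\lambda+\frac12\Big)\frac\Gamma n+\frac{\lambda\,\widehat V_S(w)}{2(1-\lambda)}.$$

Finally, $1/\lambda=3+2/c$ and $\lambda/(1-\lambda)\le c/2$. ∎

### B.3 Proof of the magnitude bound

The next lemma adapts the weighting argument of [1], with an energy-minimizing probability vector in the role of the weighting.

**Lemma B.3.** *We have $\mathrm{Sh}_c(\mathcal W)\le\mathbf{Div}^\rho(cnL\,\mathcal W)$.*

*Proof.* Let $M:=M_{cnL}$, and let $\nu$ minimize $\nu^\top M\nu$ over probability vectors on $\mathcal W$. The derivative at $\nu$ towards any point mass is nonnegative, so $(M\nu)(w)\ge\nu^\top M\nu$ for all $w$. Hence $\gamma:=\nu/(\nu^\top M\nu)$ is nonnegative, satisfies $M\gamma\ge\mathbf 1$, and has total mass $\mathbf{Div}^\rho(cnL\,\mathcal W)$.

By (6), the maps $x\mapsto\log(1\pm\kappa(2x-1))$ are $c$-Lipschitz on $[0,1]$. Therefore $p_a\ge e^{-cn\rho_S(w,a)}p_w\ge M(w,a)\,p_w$ for all $a,w\in\mathcal W$. It follows that $\sum_a\gamma(a)p_a\ge p_w$ for every $w$. Take the maximum over $w$ and sum over $\sigma$. ∎

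*Proof of Theorem 3.6.* Combine Proposition B.2 and Lemma B.3 with $c=s/n$. The statement about magnitude follows from (3). ∎

### B.4 Proof of the lifetime-sum bound

We start with a bound on likelihood ratios. Fix $a\in[0,1]^n$, draw $\sigma\sim p_a$, and set

$$\xi_i:=\frac{2\kappa\sigma_i}{1+\kappa\sigma_i(2a_i-1)}.$$

These variables are independent and centered, and $|\xi_i|\le c$. For every $x\in[0,1]^n$,

$$\frac{p_x(\sigma)}{p_a(\sigma)}=\prod_i\big(1+\xi_i(x_i-a_i)\big)\le e^{\langle\xi,\,x-a\rangle}.\tag{11}$$

**Lemma B.4.** *Let $\mathcal T$ be a minimum spanning tree of $(\mathcal W,\rho)$, and let $D:=\sum_{e\in\mathcal T}\min\{1,c^2nL|e|\}$. Then $\mathrm{Sh}_c(\mathcal W)\le6(1+2D)$.*

*Proof.* Write $x_w:=\boldsymbol L_S(w)$, and consider the pseudometric $\delta(w,w'):=\min\{1,c^2\|x_w-x_{w'}\|_1\}$. A walk around $\mathcal T$ that crosses each edge twice has $\delta$-length at most $2D$. Let $\tau(w)\in[0,2D]$ be the length travelled when $w$ is first reached. Then $\delta(w,w')\le|\tau(w)-\tau(w')|$.

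Group the points by the integer part of $\tau$. There are at most $1+2D$ groups, so it suffices to show that $\mathrm{Sh}_c(Y)\le6$ for each group $Y$. Within $Y$ we have $|\tau(w)-\tau(w')|<1$. The truncation in $\delta$ is therefore inactive, and

$$c^2\|x_w-x_{w'}\|_2^2\le c^2\|x_w-x_{w'}\|_1\le|\tau(w)-\tau(w')|<1.\tag{12}$$

Fix $a\in\boldsymbol L_S(Y)$. By (11), $\mathrm{Sh}_c(Y)\le\mathbb E\exp\max_{w\in Y}\langle\xi,x_w-a\rangle$, and the integrand is convex in $\xi$. The expectation does not decrease when each $\xi_i$ is replaced by $c\epsilon_i$, for independent uniform signs $\epsilon_i$, because $\xi_i$ is centered and lies in $[-c,c]$. Let $g$ be a standard Gaussian vector with signs $\epsilon$, so that $\epsilon=\sqrt{\pi/2}\;\mathbb E[g\mid\epsilon]$. Jensen's inequality gives

$$\mathrm{Sh}_c(Y)\le\mathbb Ee^{\sqrt{\pi/2}\,Z},\qquad Z:=c\max_{w\in Y}\langle g,x_w-a\rangle.$$

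By (12), $Z$ is a $1$-Lipschitz function of $g$. By (12) and the Sudakov–Fernique inequality, $\mathbb EZ$ is at most the expected maximum of Brownian motion on $[0,1]$, which is $\sqrt{2/\pi}$. Gaussian concentration now gives $\mathrm{Sh}_c(Y)\le e^{1+\pi/4}<6$. ∎

*Proof of Theorem 3.3.* For each integer $k\ge1$, define the deterministic numbers

$$y_k:=k+t,\qquad H_k:=y_k+3\log y_k+8,\qquad c_k:=\sqrt{\frac{8H_k}{nv}}.$$

Apply Proposition B.2 with $c_k$ and failure probability $\zeta/(k(k+1))$. With probability at least $1-\zeta$, all these bounds hold together. We work on this event.

Let $\mathcal E:=\sum_{e\in\mathcal T}\min\{1,L|e|/v\}$ and choose $k:=\lfloor\log(1+\mathcal E)\rfloor+1$. Since $c_k^2n=8H_k/v$ and $8H_k\ge1$, Lemma B.4 gives

$$\mathrm{Sh}_{c_k}(\mathcal W)\le6(1+16H_k\mathcal E)\le96H_ke^k.$$

We have $H_k\le9y_k$ and $k(k+1)\le2y_k^2$. Therefore

$$\log\mathrm{Sh}_{c_k}(\mathcal W)+t+\log\big(k(k+1)\big)\le y_k+3\log y_k+\log1728\le H_k.$$

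Every $w\in\mathcal W$ with $\widehat V_S(w)\le v$ thus satisfies

$$G_S(w)\le\Big(\frac2{c_k}+\frac72\Big)\frac{H_k}n+\frac{c_kv}4=\sqrt{\frac{2vH_k}n}+\frac{7H_k}{2n}.$$

For every $\alpha\in[0,1]$ we have $\min\{1,x\}\le x^\alpha$, so $\mathcal E\le(L/v)^\alpha\boldsymbol E^\rho_\alpha(\mathcal W)$. Hence $y_k\le h+1$ and $H_k\le H$. ∎

### B.5 Proof of Theorem 3.5

Let $D:=(c^2nL)^\alpha\,\overline{\boldsymbol E}{}^\rho_\alpha(\mathcal W)$. We first show that

$$\mathrm{Sh}_c(\mathcal W)\le A_\alpha(1+D),\tag{13}$$

where $A_\alpha$ depends only on $\alpha$.

For $m\ge0$, let $N_m$ be a maximal subset of $\mathcal W$ whose pairwise distances exceed $2^{-m}$ in the pseudometric $c^2nL\rho$. Then $(|N_m|-1)2^{-m\alpha}\le D$, so $|N_m|\le2^{m\alpha}(1+D)$.

Let $m\ge1$ and $\delta_m:=2^{1-m}$. By maximality, each $w\in N_m$ is within distance $\delta_m$ of some $a\in N_{m-1}$. For $\theta\ge1$, inequality (11) and Hoeffding's lemma give

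$$\sum_\sigma p_a\,(p_w/p_a)^\theta\le e^{\theta^2\delta_m/2}.$$

Since $r\le1+r^\theta$ for $r\ge0$, we also have, for every $\varepsilon>0$,

$$p_w\le e^\varepsilon\Big(p_a+e^{-\theta\varepsilon}p_a\,(p_w/p_a)^\theta\Big).$$

Take $\varepsilon=\varepsilon_m:=\sqrt{2\delta_m\,m(1+\alpha)\log2}$ and $\theta=\varepsilon_m/\delta_m\ge1$. Maximize over $w\in N_m$, bound the maximum of the second terms by their sum, and sum over $\sigma$. This gives

$$\mathrm{Sh}_c(N_m)\le e^{\varepsilon_m}\Big(\mathrm{Sh}_c(N_{m-1})+|N_m|\,2^{-m(1+\alpha)}\Big)\le e^{\varepsilon_m}\Big(\mathrm{Sh}_c(N_{m-1})+2^{-m}(1+D)\Big).$$

We have $\mathrm{Sh}_c(N_0)\le1+D$, and $\mathrm{Sh}_c(N_m)=\mathrm{Sh}_c(\mathcal W)$ for large $m$. So (13) holds with $A_\alpha:=2\exp\sum_m\varepsilon_m<\infty$.

Now repeat the proof of Theorem 3.3 with $\mathcal E:=(L/v)^\alpha\,\overline{\boldsymbol E}{}^\rho_\alpha(\mathcal W)$ and $H_k:=y_k+(\alpha+2)\log y_k+C$. By (13), $\mathrm{Sh}_{c_k}(\mathcal W)\le A_\alpha(8H_k)^\alpha e^k$. Moreover, $H_k\le(\alpha+3+C)y_k$. The required inequality $\log\mathrm{Sh}_{c_k}(\mathcal W)+t+\log(k(k+1))\le H_k$ therefore holds whenever

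$$C\ge\log(2A_\alpha)+\alpha\log\big(8(\alpha+3+C)\big).$$

This is true for $C$ large enough in terms of $\alpha$. Take $C_\alpha:=C+1$. ∎

### B.6 Comparison with the earlier bounds

Let $n\ge4$ and $\zeta\le1/2$. Denote the right-hand sides of (1) and (2) by $b_1$ and $b_2$.

**Lifetime sums.** Let $a$ be the logarithm in the first term of (1). In (4) we have $h\le a+t$ and $H\le4h+9$. Hence

$$H/2\le2a+2t+\tfrac92\le8a+\big(2+3\sqrt{t/2}\big)^2\le nb_1^2.$$

The bound (4) is therefore at most $(1+7b_1)\,b_1$.

**Magnitude.** By Jensen's inequality, $s\mapsto s^{-1}\log\mathbf{Div}^\rho(sX)$ is nonincreasing. Apply Theorem 3.6 at the scale $s':=\max\{s,\sqrt{32nt}\}$, with $\widehat V_S\le1/4$. This gives

$$\max_{\mathcal W}G_S\le\Big(1+\frac{7s'}{4n}\Big)\Big(\frac2s\log\mathbf{Div}^\rho(Ls\mathcal W)+\frac{s}{16n}+\sqrt{\frac t{2n}}\Big).$$

Each term in the second factor is at most its counterpart in (2). The first factor is at most $1+5b_2$, because $s'/n\le8b_2/3$.

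### B.7 Proofs of the lower bounds

*Proof of Theorem 5.1.* Since $h\ge\log8$ and $y\ge2$, we have $h\ge11$ and $y\le h$.

**Choice of parameters.** Let $r_*\in(0,1/2]$ solve $r_*(1-r_*)=v$, so that $v\le r_*\le2v$. Set $r:=\lfloor nr_*\rfloor/n$. Then $r\ge1/n$ and $v-1/n\le r(1-r)\le v$. Choose $p\in(r,1)$ such that

$$\frac yn=\mathrm{kl}(r,p)=\int_r^p\frac{x-r}{x(1-x)}\,dx,$$

and put $\Delta:=p-r$. We bound the integrand in three ways.

- Since $x(1-x)\le p$, we have $p(p-2r)\le\Delta^2\le2py/n$. Hence $p\le2r+2y/n\le3hv$.
- Since the integrand is at most $1/(1-x)$, we have $\Delta\ge(1-r)(1-e^{-y/n})\ge y/(4n)$.
- Since $x(1-x)\ge v-1/n-\Delta$, we have $\Delta^2\ge\frac{2y}n(v-1/n-\Delta)$. As $y\ge2$, this gives $(\Delta+y/n)^2\ge2vy/n$.

Thus $\Delta$ is at least the maximum in the statement.

**Construction.** Let $K:=\lfloor e^I\rfloor$ and $N:=\max\{1,\lfloor E/(4p)^\alpha\rfloor\}$. A data point $z$ is a $K\times N$ array of independent Bernoulli$(p)$ variables. Choose distinct parameters $w_{km}$ with $\ell(w_{km},z):=z_{km}$, and let the loss vanish at all other parameters. Write $\hat r_{km}:=\widehat{\mathcal R}_S(w_{km})$. Call row $k$ *good* if

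$$\min_m\hat r_{km}\le r\qquad\text{and}\qquad\sum_m\hat r_{km}\le2Np.$$

The algorithm picks $k$ uniformly among the good rows, or among all rows if none is good. It outputs $\mathcal W=\{w_{k1},\dots,w_{kN}\}$. By symmetry, the marginal law of $k$ is uniform, so $\mathrm I_\infty\le\log K\le I$.

Suppose that the chosen row is good, and let $w$ minimize the empirical risk in it. Then $\widehat V_S(w)\le r(1-r)\le v$ and $G_S(w)\ge\Delta$. If $N=1$, then $\boldsymbol E^\rho_\alpha(\mathcal W)=0$. Otherwise, consider the star centered at $w$, whose edge to $w_{km}$ has length at most $2\hat r_{km}$. By concavity,

$$\boldsymbol E^\rho_\alpha(\mathcal W)\le\sum_m(2\hat r_{km})^\alpha\le N(4p)^\alpha\le E.$$

**Probability of a good row.** Let $\theta:=\mathbb P(\mathrm{Bin}(n,p)\le nr)$. For $x\ge1$, the Gaussian tail satisfies $\mathbb P(\mathcal N(0,1)\ge x)\ge e^{-x^2/2}/(2x\sqrt{2\pi})$. The Zubkov–Serov inequality therefore gives $\theta\ge e^{-y}/(8\sqrt h)$.

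We use the inequality $1-(1-a)^j\ge\frac12\min\{1,ja\}$. For a given row, the first condition has probability at least $\frac12\min\{1,N\theta\}$. The second has probability at least $\frac12$, by Markov's inequality. Both are decreasing events, so by Harris's inequality the row is good with probability at least $\frac14\min\{1,N\theta\}$. The rows are independent, so some row is good with probability at least $\frac18\min\{1,KN\theta\}$.

Finally, $K\ge e^I/2$. Since $\max\{1,\lfloor x\rfloor\}\ge(1+x)/3$ and $(4p)^\alpha\le12hv^\alpha$, we also have $N\ge(1+E/v^\alpha)/(36h)$. Therefore

$$KN\theta\ge\frac{\zeta\,e^{h-y}}{576\,h^{3/2}}=\frac{e^9}{576}\,\zeta>8\zeta.$$

As $\zeta<1/8$, a good row exists with probability greater than $\zeta$. ∎

*Proof of Proposition 5.2.* Let $\mu_z$ be uniform on $\{1,\dots,d\}$, with $d=n^2$. Let $\ell(w,z)$ be the coordinate $w_z$ clipped to $[0,1]$, and let $\mathcal W=\{0,1\}^d$. The indicator of the unobserved points has zero loss on $S$ and risk at least $1-1/n$. This proves item 1.

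If $j$ occurs $n_j$ times in $S$, then $\rho_S(w,w')=\sum_j\frac{n_j}n|w_j-w_j'|$. The quotient is a cube indexed by the observed points, and its weighting is constant by symmetry. By the inequality of arithmetic and geometric means,

$$\mathbf{Mag}^\rho(s\mathcal W)=\prod_j\frac{2}{1+e^{-sn_j/n}}\le\prod_je^{sn_j/(2n)}=e^{s/2}.$$

This proves item 2.

For the last claim, enlarge $\mathcal W$ by subdividing each edge of the cube into $m$ equal parts. Item 1 is preserved. The enlarged set has a spanning tree with at most $d2^dm$ edges, each of length at most $1/m$. Hence $\boldsymbol E^\rho_\alpha\le d2^dm^{1-\alpha}$, which tends to $0$ as $m\to\infty$ when $\alpha>1$. ∎
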